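# Arbitrarily Varying Wiretap Channels with a Jammer Who Signals to the Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer who knows the codeword in advance can use the channel state to pass information to the eavesdropper. We study how much remains secret under this attack. Alphabets are finite, and inputs and states may obey cost constraints. The legitimate parties share unlimited common randomness (CR), which the eavesdropper knows and the jammer does not.

For a jammer who also knows the message, we give a single-letter formula for the largest equivocation rate of every arbitrarily varying wiretap channel (AVWC). This rate is a sharp threshold for the size of the eavesdropper's list of candidate messages.

For a jammer who knows only the codeword, with leakage averaged over the CR, the same rate is achievable with strong secrecy, and we give a single-letter upper bound. This bound is the secrecy capacity when the eavesdropper sees the state and there is a worst channel to the receiver. It is also the capacity when the main channel is noiseless. An example shows that strong secrecy can survive a leak whose rate exceeds the ordinary secrecy capacity by an arbitrarily large factor.

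## I. Introduction

The wiretap channel of Wyner [2] and of Csiszár and Körner [3] has a passive eavesdropper. Suppose that a second attacker has broken into the transmitter, learns each codeword before it is sent, and controls the channel state. He can disturb the receiver. He also has a communication channel to the eavesdropper, and he can code for it. This second ability is our subject.

### A. Arbitrarily Varying Channels with Side Information

In [4] and [5], the random code capacity is found for a jammer who knows the codeword. In [6], the jammer sees a noisy copy of it. These works impose no secrecy requirement.

### B. Arbitrarily Varying Wiretap Channels

In [7], a multi-letter formula is given for the CR assisted secrecy capacity. In [8], a single-letter formula is proved for states of a prescribed type, together with a max-inf upper bound for general sets of types. In both works the states are independent of the transmission, so they carry no information about it.

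Janda, Wiese, Jorswieck and Boche [1] give the jammer non-causal knowledge of the codeword. They state a single-letter formula under the assumption that every jamming strategy produces a degraded version of one memoryless *best channel* to the eavesdropper. As they observe, this assumption prevents signalling through the state. They also point to input and state constraints as an unresolved extension.

### C. Helpers of the Eavesdropper

In [9] and [10], a relay assists the eavesdropper in a Gaussian network, and particular relaying protocols and the associated games are analysed. In [11], invertible extractors protect a noiseless transmission against an arbitrary bounded-length function of the codeword. In [12], a rate-limited henchman assists the eavesdropper in source coding. In [13], achievable rates and error exponents are derived for a Trojan inside a transmitter.

From the jammer's point of view, the codeword is a non-causally known channel state. His task is therefore related to Gel'fand–Pinsker coding [14] and state amplification [15], [16]. Since he does not know the codebook, it is also related to oblivious relaying [17].

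### D. Contribution

Our main result is the largest equivocation rate against a jammer who knows the message and the codeword (Theorem 1). It holds for every finite AVWC, with or without cost constraints. It needs no best channel and no ordering of the channels.

We then consider a jammer who knows only the codeword (Theorem 2). We bound the strong secrecy capacity for every AVWC and determine it under two structural conditions. This covers every discrete memoryless wiretap channel whose eavesdropper additionally receives an arbitrary rate-limited function of the codeword. To our knowledge, neither capacity has been characterized before.

| Reference | Jammer knows | Signalling | Result |
|---|---|---|---|
| [7] | nothing | impossible | multi-letter capacity |
| [8] | nothing | impossible | single-letter capacity, fixed state type |
| [1] | codeword, message | excluded by assumption | single-letter formula, best channel |
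| Theorem 1 | codeword, message | unrestricted | equivocation capacity, all AVWCs |
| Theorem 2 | codeword | unrestricted | bounds for all AVWCs, capacity under two conditions |

Several tools are borrowed. Lemma 1 combines change of measure [18], Marton's coupling [19] and continuity of entropy in transport distance [20]. Lemma 2(a) is a variant of the strong converse for the Gel'fand–Pinsker channel [21]. Lemma 5 uses the Poisson matching method [22]. Passing from equivocation to secrecy by an inverted hash function follows [11] and [23].

Section II gives the model, Section III the results, and Section IV a discussion with an example. The proofs are in the appendices.

*Notation.* Logarithms are to base 2, $h$ is the binary entropy, and $[t]^+=\max\{t,0\}$. The set of channels from $\mathcal X$ to $\mathcal S$ is $\mathcal P(\mathcal S|\mathcal X)$. Distances between distributions are total variation distances. Empirical entropies and mutual informations carry a hat. A probability is *exponentially small* if it is at most $2^{-cn}$ for large $n$, where $c>0$ and the bound is uniform over messages and jamming strategies.

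## II. System Model

Alice transmits to Bob, Eve listens, and Jim chooses the states.

**Definition 1 (AVWC).** An AVWC consists of finite sets $\mathcal X,\mathcal S,\mathcal Y,\mathcal Z$ and memoryless channels $W(y|x,s)$ to Bob and $V(z|x,s)$ to Eve. There are nonnegative costs $a(x)$ and $b(s)$, vanishing at some letters $x_0$ and $s_0$, and budgets $\Gamma,\Lambda>0$. Input and state sequences are *admissible* if $\sum_i a(x_i)\le n\Gamma$ and $\sum_i b(s_i)\le n\Lambda$, respectively. Zero costs give the unconstrained channel.

**Definition 2 (Codes and Jamming Strategies).** A CR assisted code consists of a finite random variable $U$, stochastic encoders $E_u(x^n|j)$ supported on admissible sequences, and a decoder $\hat J(Y^n,U)$. The message $J$ is uniform on $\mathcal J_n$ and independent of $U$.

Let $\mathcal F'$ be the set of maps $f(j,x^n)$ into admissible state sequences. Let $\mathcal F\subset\mathcal F'$ contain those that do not depend on $j$. A sequence of codes is *reliable* if
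$$\max_{f\in\mathcal F'}\max_j\Pr\{\hat J\ne j\mid J=j\}\to0 .$$
A *list decoder of size $N$* for Eve maps $(z^n,u)$ to a set of at most $N$ messages. It succeeds if this set contains $J$.

**Definition 3 (Capacities).** Write $Z_f^n$ for Eve's output under $f$. The *equivocation capacity* $C_E$ is the supremum, over reliable sequences, of
$$\liminf_{n\to\infty}\frac1n\min_{f\in\mathcal F'}H(J|Z_f^n,U).$$
The *secrecy capacity* $C_S$ is the supremum of $\liminf\frac1n\log|\mathcal J_n|$ over reliable sequences with
$$\max_{f\in\mathcal F}I(J;Z_f^n|U)\to0 .$$

*Remark 1.* A jammer who knows the message and can send Eve one bit destroys strong secrecy. Against $\mathcal F'$ we therefore use Wyner's equivocation, which measures how much of the message he cannot give away.

**Definition 4 (Prefixes and Attacks).** A *prefix* $P$ is the law of finite random variables $(Q,\Phi,\Psi,X)$, where $Q$ is a function of $\Phi$ and $\Phi$ is a function of $\Psi$. Let $\Pi$ be the set of prefixes with $\mathbb E\,a(X)\le\Gamma$.

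An *attack* is a pair $\theta\in\mathcal P(\mathcal S|\mathcal X)$, $\tau\in\mathcal P(\mathcal G\times\mathcal S|\mathcal X)$ with $\mathcal G$ finite. Let $\Theta(p)$ and $\Sigma(p)$ be the sets of $\theta$ and $\tau$ whose expected state cost is at most $\Lambda$ when $X\sim p$.

Put $W_\theta(y|x)=\sum_s\theta(s|x)W(y|x,s)$. Given $(Q,\Phi,\Psi,X)$, draw $Y$ from $W_\theta(\cdot|X)$ and, independently, $(G,S,Z)$ from $\tau(g,s|X)V(z|X,s)$. Define
$$L_0=I(\Psi;Z|Q)+I(G;\Psi,Z)-I(G;X),\qquad L_1=I(\Psi;G,Z|\Phi),$$
$$R_0=I(\Psi;Y|Q)-L_0,\qquad R_1=I(\Psi;Y|\Phi)-L_1 .$$

Optimizations over $\theta$ and $\tau$ range over $\Theta(P_X)$ and $\Sigma(P_X)$. Appendix A shows that $|\mathcal G|\le|\mathcal X||\mathcal S|+1$ suffices, so these optima are attained.

The next two conditions are used only for the equality in Theorem 2.

**Definition 5 (Visible State).** Eve *sees the state* if there are maps $d$ on $\mathcal Z$ and $d'$ on $\mathcal X\times\mathcal S$ such that

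- $d(z)=d'(x,s)$ whenever $V(z|x,s)>0$, and
- $V(\cdot|x,s)$ is determined by $x$ and $d'(x,s)$.

This holds if $S$ is a component of $Z$, and also if $V$ is deterministic.

**Definition 6 (Worst Channel to Bob).** There is a *worst channel to Bob* if for every $p$ there is a $\theta_p\in\Theta(p)$ such that each $W_\theta$, $\theta\in\Theta(p)$, is less noisy than $W_{\theta_p}$. That is, $I(A;Y_\theta)\ge I(A;Y_{\theta_p})$ for every law of $(A,X)$. This holds, for example, if $W$ does not depend on $s$.

## III. Main Results

### A. Capacity Formula when the Jammer Knows the Message and the Codeword

**Theorem 1.** *For every AVWC,*
$$C_E=\Big[\sup_{P\in\Pi}\Big(\min_\theta I(\Psi;Y|Q)-\max_\tau\big\{I(\Psi;Z|Q)+I(G;\Psi,Z)-I(G;X)\big\}\Big)\Big]^+ .\tag{1}$$
*The threshold is sharp:*

*(a) If $0<r<C_E$, there are codes with exponentially small error probability against which every list decoder of size $2^{nr}$, under every $f\in\mathcal F'$, has exponentially small success probability.*

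*(b) If $r>C_E$, then for every reliable sequence of codes there are $f_n\in\mathcal F'$ and list decoders of size $2^{nr}$ whose success probability tends to one.*

*Proof.* See Appendices C and D. ∎

*Remark 2.* The term $I(G;\Psi,Z)-I(G;X)$ is the price of collusion. It is a Gel'fand–Pinsker rate from Jim to Eve, with Alice's input as interference. The variable $\Psi$ appears next to $Z$ because Eve decodes Alice's and Jim's codebooks jointly. The variable $Q$ describes time sharing that is drawn from the CR and is not revealed to Jim.

### B. Capacity Formula when the Jammer Knows Only the Codeword

**Theorem 2.** *For every AVWC,*
$$C_E\le C_S\le\overline C:=\sup_{P\in\Pi}\ \min_{\theta,\tau}\ \max\{R_0,R_1\}.\tag{2}$$
*The upper bound holds even if the leakage is only required to be $o(n)$. If Eve sees the state and there is a worst channel to Bob, then $C_S=\overline C$.*

*Proof.* See Appendices C and D. ∎

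*Remark 3.* Without the message, Jim can only offer Eve a description $G^n$ of the codeword. Alice wins if the description is too long to get through, which gives $R_0$. She also wins if it says too little even when it does get through, which gives $R_1$.

### C. Two Special Cases

**Corollary 1.** *If $Y=X$ and $V$ is arbitrary, then*
$$C_E=C_S=\overline C=\Big[\sup_{p:\ \mathbb E_pa(X)\le\Gamma}\Big(H(X)-\max_{\theta\in\Theta(p)}I(X,S;Z)\Big)\Big]^+ ,$$
*where $(X,S,Z)\sim p(x)\theta(s|x)V(z|x,s)$.*

Next, let $W$ be independent of $s$, and let $Z=(Z',S)$, where $Z'$ is the output of a fixed channel with input $X$. Then Eve receives, besides $Z'^n$, an arbitrary function of the codeword of rate
$$\ell=\max\{H(S):\mathbb E\,b(S)\le\Lambda\}.$$
We call this a *wiretap channel with a leak of rate $\ell$*. Put $C_0=\sup_{P\in\Pi}[I(\Psi;Y|Q)-I(\Psi;Z'|Q)]$. Without an input constraint, $C_0$ is the ordinary secrecy capacity of [3].

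**Corollary 2.** *For a wiretap channel with a leak of rate $\ell$, we have $C_E=[C_0-\ell]^+$ and*
$$\begin{aligned}C_S=\sup_{P\in\Pi}\min_{P_{G|X}}\max\big\{&I(\Psi;Y|Q)-I(\Psi;Z'|Q)+I(G;X|\Psi,Z')-\ell,\\ &I(\Psi;Y|\Phi)-I(\Psi;G,Z'|\Phi)\big\},\end{aligned}\tag{3}$$
*where $G$ is conditionally independent of $(\Psi,Z')$ given $X$.*

*Proof of the corollaries.* See Appendix E. ∎

*Remark 4 (Evaluation).* We claim no exact cardinality bound for the prefix, but (1) and $\overline C$ can be evaluated to any accuracy. Partition $\mathcal P(\mathcal X)$ into convex cells of diameter at most $\epsilon$. Replace $Q$ by the cell of $P_{X|Q}$. Append the cell of $P_{X|\Phi}$ to obtain the new $\Phi$, and then that of $P_{X|\Psi}$ to obtain the new $\Psi$. Every posterior moves by at most $\epsilon$. By (7) below, $R_0$ and $R_1$ change by $O(\epsilon\log\frac1\epsilon)$, uniformly over attacks with $|\mathcal G|\le|\mathcal X||\mathcal S|+1$. The new alphabets have size $O(\epsilon^{-3|\mathcal X|})$.

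## IV. Discussion

### A. Relation to the Criterion of [1]

In [1], the leakage must vanish for every realization $u$, and $f$ may be chosen after $u$. Such a jammer can simulate Bob's channel and decoder, so in effect he knows the message. With a leak of any positive rate he can forward one message bit, and no positive rate meets that criterion. By contrast, Corollary 2 gives $C_S\ge C_0-\ell$. Thus maximal and mean leakage lead to different capacities once the jammer can signal.

If $V$ does not depend on $s$, then (1) is the expression in [1, Theorem 1] with an additional conditioning on $Q$. We keep $Q$ because removing it would require exchanging a maximum over its values with the minimum over $\theta$. No theorem of [1] is used here.

### B. Example

Consider a wiretap channel with a leak of rate $\ell$, input alphabet $\{\pm1\}$ and no input constraint. Bob has a binary symmetric channel with crossover probability $(1-\sqrt\eta)/2$. Eve's channel to $Z'$ erases with probability $1-\beta$. Assume $\eta^2<\beta<\eta$, and put
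$$\gamma(t)=1-h\Big(\frac{1-\sqrt t}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{t^k}{2k(2k-1)},\qquad \varphi(t)=\gamma(\eta t)-\beta\gamma(t).$$
The series shows that $\varphi$ is concave on $[0,1]$, with $\varphi(0)=0$.

Write $t_A=\mathbb E[X|A]^2$. The expression defining $C_0$ equals $\mathbb E\varphi(t_\Psi)-\mathbb E\varphi(t_Q)$. Since $\mathbb E[t_\Psi|Q]\ge t_Q$, concavity and subadditivity bound it by $\max\varphi$. Keeping two terms of the series gives
$$C_0\le\frac{3(\eta-\beta)^2}{4(\beta-\eta^2)\ln2}.$$

In (3), take $Q,\Phi$ constant and $X$ uniform. Let $\Psi$ be the output of a binary symmetric channel with input $X$ and $t_\Psi=t$. For any $G$, convexity of $\gamma$ gives $I(\Psi;G)=\mathbb E\gamma(t\,t_G)\le tI(X;G)$. With $y=(1-\beta)I(X;G)$, the two terms in (3) are therefore at least
$$\varphi(t)+(1-t)y-\ell\qquad\text{and}\qquad\varphi(t)-ty .$$
Averaging them with weights $t$ and $1-t$ gives $C_S\ge\varphi(t)-t\ell$. Letting $t$ be small,
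$$C_S>0\quad\text{whenever}\quad \ell<\varphi'(0)=\frac{\eta-\beta}{2\ln2}.$$

For $\eta=0.5$ and $\beta=0.49$, this threshold is at least $16\,C_0$. The ratio tends to infinity as $\beta\uparrow\eta$. For $C_0\le\ell<\varphi'(0)$ we have $C_E=0<C_S$. A jammer who knows the message then leaves no positive equivocation rate, while one who knows only the codeword cannot prevent strong secrecy.

### C. Summary

We determined the equivocation capacity of every AVWC whose jammer knows the message and the codeword and may signal to the eavesdropper. For a jammer who knows only the codeword, we determined the secrecy capacity under Definitions 5 and 6, and for noiseless main channels.

Three questions remain open: the value of $C_S$ in general, the full trade-off between message rate and equivocation, and the least amount of CR required.

## Appendix A. Auxiliary Results

*Telescoping.* Summing the consecutive differences of $H(A^i,B_{i+1}^n|D)$ gives the Csiszár–Körner identity
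$$H(A^n|D)-H(B^n|D)=\sum_{i=1}^n\big[H(A_i|D,A^{i-1},B_{i+1}^n)-H(B_i|D,A^{i-1},B_{i+1}^n)\big].\tag{4}$$

*Fano's inequality for lists.* If a list decoder of size $N$ succeeds with probability $\pi$, then
$$H(J|Z^n,U)\le1+\pi\log N+(1-\pi)\log|\mathcal J_n| .\tag{5}$$

*Continuity* [25]. If two laws of $(A,B)$ are within distance $\epsilon$, their values of $H(A|B)$ differ by at most $2\epsilon\log|\mathcal A|+(1+\epsilon)h(\frac{\epsilon}{1+\epsilon})$. The alphabet of $B$ plays no role.

*Leftover hash lemma* [26]. Let $g_\Xi$ be a two-universal hash function with $k$ output bits, whose seed $\Xi$ is independent of $(M,B)$. Suppose $\Pr\{\mathbb P(M|B)>2^{-t}\}\le\epsilon$. Then $(g_\Xi(M),B,\Xi)$ is within $\epsilon+2^{(k-t)/2}$ of the law in which the first component is uniform and independent of the others.

*Two rewritings.* Definition 4 gives
$$\begin{aligned}L_0&=H(Z|Q)+H(\Psi)-H(X)+H(X|G)-H(\Psi,Z|G),\\ L_1&=H(\Psi|\Phi)-H(\Psi|\Phi,Z,G),\end{aligned}\tag{6}$$
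$$\begin{aligned}R_0&=H(Y|Q)-H(Z|Q)+H(G,Z|\Psi)-H(Y|\Psi)-H(G|X),\\ R_1&=H(Y|\Phi)-H(G,Z|\Phi)+H(G,Z|\Psi)-H(Y|\Psi).\end{aligned}\tag{7}$$
For fixed $P$, the terms of (6) involving $G$ are averages of continuous functions of $P_{XS|G=g}$. The other terms are determined by $P_{XS}$. By the support lemma [24], we can preserve $P_{XS}$, $L_0$ and $L_1$ with $|\mathcal G|\le m:=|\mathcal X||\mathcal S|+1$.

Also, $L_0=I(\Psi;Z|Q)+I(G;Z|\Psi)-I(G;X|\Psi)$. Hence $R_0$ and $R_1$ are bounded in terms of $|\mathcal X|$ and $|\mathcal Z|$ alone.

The next lemma allows us to condition on an event and then restore a memoryless channel.

**Lemma 1 (Resampling).** *Fix a finite set $\mathcal A$. Along a sequence $n\to\infty$, let $\mathbb P$ be a law of $(\Omega,A^n)$, where $\Omega$ is finite and the $A_i\in\mathcal A$ are conditionally independent given $\Omega$. Let $\mathcal E$ be an event of probability $2^{-o(n)}$, and put*
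$$\tilde{\mathbb P}=\mathbb P(\cdot|\mathcal E),\qquad\bar{\mathbb P}=\tilde{\mathbb P}_\Omega\,\mathbb P_{A^n|\Omega}.$$
*Then, for every variable of the form $B=(\alpha(\Omega),\alpha'(A_1),\dots,\alpha'(A_n))$,*
$$\tilde{\mathbb E}[-\log\mathbb P(B)]=\tilde H(B)+o(n)=\bar H(B)+o(n).$$
*For an independent uniform index $T$, the laws of $A_T$ under $\tilde{\mathbb P}$ and $\bar{\mathbb P}$ are within $o(1)$.*

*Proof.* We have $D(\tilde{\mathbb P}\|\mathbb P)=-\log\mathbb P(\mathcal E)=o(n)$. Data processing gives the first equality, and the chain rule gives $D(\tilde{\mathbb P}\|\bar{\mathbb P})=o(n)$.

Marton's inequality [19] states that a law $\nu'$ and a product law $\nu$ on $\mathcal A^n$ have a coupling with expected Hamming distance at most $\sqrt{nD(\nu'\|\nu)}$. Apply it for each value of $\Omega$ and use Jensen's inequality. This couples $\tilde{\mathbb P}$ and $\bar{\mathbb P}$ with the same $\Omega$ and expected Hamming distance $o(n)$, which proves the last claim. By Fano's inequality in each coordinate, either copy of $B$ has entropy $o(n)$ given the other. This gives the second equality. ∎

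## Appendix B. What the Jammer Can Convey

Fix a prefix $P$ with $P_X=p$. Let $(Q,\Phi,\Psi,X)^n$ be i.i.d. with law $P$. Let $S^n=f(X^n)$ be admissible, and write $P_f$ for the resulting law including $Z^n$.

Let $\sigma(z^n|q^n)$ be the distribution proportional to $2^{-n\hat H(z^n|q^n)}$. By type counting, its normalizing sum is at most $(n+1)^{|\mathcal Q||\mathcal Z|}$. Note that $\sigma$ does not depend on $f$. Define
$$\imath_0=\log\frac{P_f(Z^n|\Psi^n)}{\sigma(Z^n|Q^n)},\qquad \imath_1=\log\frac{P_f(Z^n|\Psi^n)}{P_f(Z^n|\Phi^n)} .$$

**Lemma 2.** *(a) If $t_0>\max_\tau L_0$, then $\Pr\{\imath_0\ge nt_0\}$ is exponentially small.*

*(b) Suppose that Eve sees the state and that no $\tau\in\Sigma(p)$ has both $L_0\ge t_0$ and $L_1\ge t_1$. Then $\Pr\{\imath_0\ge nt_0,\ \imath_1\ge nt_1\}$ is exponentially small.*

*Proof.* Otherwise there is a sequence of block lengths and strategies along which the event has probability $2^{-o(n)}$. Apply Lemma 1 with $\Omega=X^n$ and $A_i=(\Psi_i,Z_i)$. All entropies below refer to $\bar{\mathbb P}$. Letters without an index are taken at a uniform time $T$.

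Let $p_n$ be the law of $X$. Then
$$o(n)=D(\bar{\mathbb P}_{X^n}\|p^n)=\big[nH(X)-H(X^n)\big]+nD(p_n\|p).$$
Both summands are nonnegative, so $p_n\to p$ and $H(X^n)=nH(X)-o(n)$.

Conditional entropy is concave in the joint law. Hence $\tilde{\mathbb E}[-\log\sigma]\le n\tilde H(Z|Q)+O(\log n)$. Lemma 1 now gives
$$nt_0\le nH(Z|Q)+H(\Psi^n)-H(\Psi^n,Z^n)+o(n).\tag{8}$$

Let $D$ be constant in case (a), and let $D=(d(Z_1),\dots,d(Z_n))$ in case (b). In both cases $D$ is a function of $Z^n$ and also a function of $X^n$. Put
$$G_i=(D,\Psi^{i-1},Z^{i-1},X_{i+1}^n),\qquad G=(T,G_T).$$
By (4),
$$H(\Psi^n,Z^n)-H(X^n)=H(\Psi^n,Z^n|D)-H(X^n|D)=n\big[H(\Psi,Z|G)-H(X|G)\big].$$

Given $(G,X,S)$, the pair $(\Psi,Z)$ has law $P(\psi|X)V(z|X,S)$. So these variables arise from the prefix $P_n=p_nP_{\Psi|X}$ and some $\tau_n\in\Sigma(p_n)$. Using $H(\Psi^n)\le nH(\Psi)$ and (6), inequality (8) becomes
$$t_0\le L_0(P_n,\tau_n)+o(1).$$

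In case (b), Lemma 1 also gives $nt_1\le I(\Psi^n;Z^n|\Phi^n)+o(n)$. By Definition 5, the law of $(\Psi,Z)_{i+1}^n$ given $(X^n,\Psi^i,Z^i)$ depends only on $(D,X_{i+1}^n)$, which is part of $G_i$. Therefore
$$H(\Psi_i|\Psi^{i-1},\Phi^n,Z^n)\ge H(\Psi_i|G_i,\Phi_i^n,Z_i^n)=H(\Psi_i|G_i,\Phi_i,Z_i).$$
Sum over $i$ and use $H(\Psi^n|\Phi^n)\le nH(\Psi|\Phi)$. This gives $t_1\le L_1(P_n,\tau_n)+o(1)$ for the same $\tau_n$.

Reduce $\mathcal G$ to $m$ letters and pass to a convergent subsequence. The limit $\tau$ lies in $\Sigma(p)$ and has $L_0\ge t_0$. In case (b) it also has $L_1\ge t_1$. This contradicts the hypothesis. ∎

## Appendix C. Proof of Theorems 1 and 2: Achievability

We treat two cases together.

- **Case I.** The AVWC is arbitrary and $0<r<\min_{\theta,\tau}R_0$ for some $P\in\Pi$. Since $R_0$ does not involve $\Phi$, we take $\Phi=Q$.
- **Case II.** Definitions 5 and 6 hold and $0<r<\min_{\theta,\tau}\max\{R_0,R_1\}$ for some $P\in\Pi$.

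We may assume $\mathbb E\,a(X)<\Gamma$. To arrange this, mix $P$ with a small mass at $X=x_0$ and record the mixing label in $Q$. The strict inequality for $r$ persists: as this mass vanishes, any limit of feasible attacks with $|\mathcal G|=m$ is feasible for $P$.

### A. Codebook Generation

Put $p=P_X$. For small $\delta>0$, let
$$r_1=\big[\min_\theta I(\Phi;Y|Q)-\delta\big]^+,\qquad r_2=\big[\min_\theta I(\Psi;Y|\Phi)-\delta\big]^+ .$$
Let $M=(M_1,M_2)$ be uniform, where $M_k$ consists of $\lfloor nr_k\rfloor$ bits.

Draw $Q^n$ i.i.d. For each $m_1$, draw $\Phi^n(m_1)$ independently from $P_{\Phi|Q}^n(\cdot|Q^n)$. For each $(m_1,m_2)$, draw $\Psi^n(m_1,m_2)$ independently from $P^n_{\Psi|\Phi}(\cdot|\Phi^n(m_1))$. The CR $U$ is this entire array.

Alice sends $X^n\sim P_{X|\Psi}^n(\cdot|\Psi^n(M))$. Given $M$, and averaged over $U$, the input is i.i.d. with law $p$. It is therefore inadmissible with exponentially small probability, in which case she sends $(x_0,\dots,x_0)$ instead. This changes every probability by an exponentially small amount, so we analyse the code without the replacement.

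### B. Decoding and Error Analysis

Bob first chooses $\hat m_1$ to maximize $\hat I(\Phi^n(m_1);Y^n|Q^n)$. He then chooses $\hat m_2$ to maximize $\hat I(\Psi^n(\hat m_1,m_2);Y^n|\Phi^n(\hat m_1))$. A layer of rate zero needs no decoding.

Fix the transmitted index and Jim's strategy. Given $X^n=x^n$, the state sequence $s^n$ is fixed. The pairs $(\Psi_i,Y_i)$ are then independent, with laws $P(\psi|x_i)W(y|x_i,s_i)$. Let $\hat p\hat\theta$ be the joint type of $(x^n,s^n)$, so that $\hat\theta\in\Theta(\hat p)$.

Fix $\epsilon>0$. By Hoeffding's inequality, outside an event of exponentially small probability, $\hat p$ is within $\epsilon$ of $p$, and the type of $(\Psi^n,Y^n)$ is within $\epsilon$ of $\sum_x\hat p(x)P(\psi|x)W_{\hat\theta}(y|x)$. For small $\epsilon$, compactness shows that the correct codeword in a layer of positive rate $r_k$ then scores at least $r_k+\delta/2$.

A competing codeword is conditionally independent of $Y^n$ given the layer below it. By the method of types, it scores at least $t$ with probability at most $\mathrm{poly}(n)2^{-nt}$. The union bound shows that the error probability is exponentially small.

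### C. Leakage Analysis

We claim that
$$\Pr\{\mathbb P(M|Z^n,U)>2^{-nr}\}\ \text{ is exponentially small}.\tag{9}$$
In Case I the state may depend on $(M,X^n)$. In Case II it may depend on $X^n$ only.

Given $M$, the transmitted sequences have the law considered in Lemma 2, with strategy $f(M,\cdot)$. Bayes' rule gives
$$-\log\mathbb P(M|Z^n,U)=\lfloor nr_1\rfloor+\lfloor nr_2\rfloor-\imath_0+\log\frac{\mathbb P(Z^n|U)}{\sigma(Z^n|Q^n)} .$$
In Case II we also have
$$-\log\mathbb P(M|Z^n,U)\ge-\log\mathbb P(M_2|M_1,Z^n,U)=\lfloor nr_2\rfloor-\imath_1+\log\frac{\mathbb P(Z^n|M_1,U)}{P_f(Z^n|\Phi^n(M_1))} .$$
In each final fraction, the denominator is a probability distribution determined by the conditioning variables of the numerator. Hence its logarithm is below $-n\delta$ with probability at most $2^{-n\delta}$.

Put $t_0=r_1+r_2-r-2\delta$ and $t_1=r_2-r-2\delta$. Outside these exceptional events, and for large $n$, the event in (9) forces $\imath_0\ge nt_0$. In Case II it also forces $\imath_1\ge nt_1$.

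In Case I, $t_0>\max_\tau L_0$ for small $\delta$, so Lemma 2(a) proves (9).

In Case II, $\theta_p$ attains the minima in both $r_1$ and $r_2$. A $\tau$ with $L_0\ge t_0$ and $L_1\ge t_1$ would therefore give $\max\{R_0,R_1\}\le r+4\delta$ at $(\theta_p,\tau)$. This is impossible for small $\delta$, so Lemma 2(b) proves (9).

### D. Equivocation and Strong Secrecy

Let $0<r'<r$.

In Case I, take $J=M$. By (9), every list decoder of size $2^{nr'}$ succeeds with exponentially small probability. The messages of posterior probability at least $2^{-nr'}$ form such a list, so $H(J|Z^n,U)\ge(1-o(1))nr'$. This proves the lower bound in (1), and Theorem 1(a) for rates below the right side of (1).

For strong secrecy, in either case, regard $M$ as an element of a binary extension field. Add a uniform nonzero field element $\Xi$ to the CR. The message $J$ now has $\lfloor nr'\rfloor$ bits. Alice appends uniform bits to it and multiplies by $\Xi^{-1}$ to obtain $M$. Bob recovers $M$ and hence $J$.

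For $f\in\mathcal F$, the triple $(M,Z^n,U)$ has the law analysed above and is independent of $\Xi$. Moreover, $J$ consists of the leading bits of $\Xi M$, which is a two-universal hash of $M$. By (9) and the leftover hash lemma, $J$ is exponentially close to being independent of $(Z^n,U,\Xi)$. The continuity bound gives $I(J;Z^n|U,\Xi)\to0$ uniformly in $f$.

Thus $C_S$ is always at least the right side of (1), and $C_S\ge\overline C$ under Definitions 5 and 6. ∎

## Appendix D. Proof of Theorems 1 and 2: Converse

For $\mu\in[0,1]$, put
$$R_\mu=(1-\mu)R_0+\mu R_1,\qquad v(\mu)=\sup_{P\in\Pi}\min_{\theta,\tau}R_\mu .$$
The right side of (1) is $[v(0)]^+$. Also, $v(\mu)\le\overline C$, and a constant $\Psi$ shows that $\overline C\ge0$. Fix $\delta>0$.

### A. Attacks That Do Not Depend on the Code

**Lemma 3.** *Let $\mathbb E_pa(X)\le\Gamma$. There are a convex, relatively open neighbourhood $\mathcal N$ of $p$, a number $\kappa>0$, and a continuous family of attacks $(\theta_\mu,\tau_\mu)_{\mu\in[0,1]}$ on one finite alphabet $\mathcal G$, with the following property. For every $\mu$ and every prefix with $P_X\in\mathcal N$, both expected state costs are at most $\Lambda-\kappa$, and*
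$$R_\mu(P,\theta_\mu,\tau_\mu)\le v(\mu)+\delta .$$

*Proof.* Let $\Pi_p$ be the set of prefixes with $P_X=p$. Formula (7) yields three facts.

1. For fixed $\mathcal G$, $R_\mu$ is uniformly continuous in the prefix and the attack, regardless of the prefix alphabets.
2. Mixing prefixes in $\Pi_p$, with the label recorded in $Q$, averages $R_\mu$.
3. Mixing attacks, with the label recorded in $G$, gives at most the average of $R_\mu$. Indeed, Bob's mutual informations and $-H(Z|Q)$ are convex in the channel. The remaining terms are averaged, because the entropy of the label cancels.

By fact 1 and compactness, there are finitely many attacks $k_1,\dots,k_N$, feasible for $p$, such that
$$\min_iR_\mu(P,k_i)\le v(\mu)+\delta/4\qquad\text{for all }P\in\Pi_p,\ \mu\in[0,1].$$
By fact 2, the vectors $(R_\mu(P,k_i))_{i\le N}$, $P\in\Pi_p$, form a convex set. It misses the open orthant $(v(\mu)+\delta/4,\infty)^N$. A separating hyperplane gives a probability vector $\lambda$ with
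$$\sum_i\lambda_iR_\mu(P,k_i)\le v(\mu)+\delta/4\qquad\text{for all }P\in\Pi_p .$$

Since $R_0$ and $R_1$ are bounded, $R_\mu$ and $v(\mu)$ are uniformly Lipschitz in $\mu$. Choose $\lambda$ on a fine grid and interpolate linearly. By fact 3, mixing with these weights gives a continuous family with bound $v(\mu)+\delta/2$.

Mix in the attack $S\equiv s_0$ with a small fixed weight. The costs fall uniformly below $\Lambda$, and the bound becomes $v(\mu)+3\delta/4$.

Finally, if $P_X$ is close to $p$, then changing $X$ with small probability gives a prefix in $\Pi_p$. Fact 1 therefore extends the bound to a neighbourhood of $p$. ∎

### B. A Memoryless Reference System

Cover the compact set $\{p:\mathbb E_pa(X)\le\Gamma\}$ by finitely many neighbourhoods from Lemma 3. Assign each admissible type to one neighbourhood containing it, and use a common alphabet $\mathcal G$.

Fix a reliable sequence of codes and put $\Omega=(U,J,X^n)$. Define a law $\mathbb P_\mu$ as follows. Given $\Omega$, take the attack $(\theta_\mu,\tau_\mu)$ assigned to the type of $X^n$. Generate $Y_i$ and $(G_i,S_i,Z_i)$ from $X_i$ as in Definition 4, independently over $i$.

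State sequences drawn from $\theta_\mu$ or $\tau_\mu$ are admissible with probability tending to one. A randomized jamming strategy is a mixture of deterministic ones. Reliability therefore implies $\mathbb P_\mu\{\hat J\ne J\}\to0$. Define
$$\Delta_0=\log\frac{\mathbb P_\mu(G^n|X^n)}{\mathbb P_\mu(J,G^n|Z^n,U)},\qquad \Delta_1=\log\frac1{\mathbb P_\mu(J|G^n,Z^n,U)} .$$

**Lemma 4.** *For each $\mu$,*
$$\mathbb P_\mu\{(1-\mu)\Delta_0+\mu\Delta_1>n(v(\mu)+2\delta)\}\to0 .$$

*Proof.* Suppose not. Intersect this event with $\{\hat J=J\}$ and with the event that the type of $X^n$ is assigned to a fixed $\mathcal N$. For some $\mathcal N$, the intersection has probability bounded away from zero along a subsequence.

Apply Lemma 1 with $A_i=(Y_i,G_i,Z_i)$. Under $\bar{\mathbb P}$ the outputs come from a single memoryless attack. Moreover, $H(J|Y^n,U)=o(n)$ and
$$n(v(\mu)+2\delta)\le(1-\mu)\big[H(J,G^n|Z^n,U)-H(G^n|X^n)\big]+\mu H(J|G^n,Z^n,U)+o(n).\tag{10}$$

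With $T$ uniform, define a prefix $P$ by
$$Q=(T,U,Y^{T-1},Z_{T+1}^n),\quad \Phi=(Q,G_{T+1}^n),\quad\Psi=(\Phi,J),\quad X=X_T .$$
Then $P_X$ is an average of types in $\mathcal N$, so $P_X\in\mathcal N$. Given this prefix, $(Y,G,Z)=(Y_T,G_T,Z_T)$ is distributed as in Definition 4. Three applications of (4) give
$$\begin{aligned}H(Y^n|U)-H(Z^n|U)&=n[H(Y|Q)-H(Z|Q)],\\ H(Y^n|U)-H(G^n,Z^n|U)&=n[H(Y|\Phi)-H(G,Z|\Phi)],\\ H(Y^n|U,J)-H(G^n,Z^n|U,J)&=n[H(Y|\Psi)-H(G,Z|\Psi)].\end{aligned}$$
Subtract the third line from each of the others. Using (7) and $H(G^n|X^n)=nH(G|X)$, we obtain
$$\begin{aligned}H(J,G^n|Z^n,U)-H(G^n|X^n)&=nR_0+H(J|Y^n,U),\\ H(J|G^n,Z^n,U)&=nR_1+H(J|Y^n,U).\end{aligned}$$
So the right side of (10) is $nR_\mu+o(n)\le n(v(\mu)+\delta)+o(n)$, a contradiction. ∎

### C. The Signalling Strategy

**Lemma 5.** *Fix $\mu$, and let $t=t_n\ge0$. There are jamming strategies and list decoders of size $(n^2+1)2^t$ with success probability at least*

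*(a) $\mathbb P_\mu\{\Delta_0\le t\}-o(1)$, with $f\in\mathcal F'$;*

*(b) $\mathbb P_\mu\{\Delta_0\le t,\ \Delta_1\le t\}-o(1)$, with $f\in\mathcal F$.*

*Proof.* (a) Temporarily give Jim and Eve independent unit exponential variables $\xi(j,g^n)$, independent of $\Omega$. Jim chooses
$$G^n=\arg\min_{g^n}\frac{\xi(J,g^n)}{\mathbb P_\mu(g^n|X^n)} .$$
Let $\xi^*$ be the minimum. Given $\Omega$, the standard properties of competing exponential variables give the following.

- $G^n$ has law $\mathbb P_\mu(\cdot|X^n)$.
- $\xi^*$ is a unit exponential variable independent of $G^n$.
- Given $(G^n,\xi^*)$ as well, every other $\xi(j,g^n)$ is a nonnegative constant plus a unit exponential variable.

Jim draws $S^n$ from $\mathbb P_\mu(\cdot|G^n,X^n)$. Then $(\Omega,G^n,S^n,Z^n)$ has exactly its law under $\mathbb P_\mu$, and $Z^n$ is conditionally independent of $\xi$ given $(\Omega,G^n)$.

Eve calls a pair $(j,g^n)$ *plausible* if
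$$\xi(j,g^n)\le n2^t\,\mathbb P_\mu(j,g^n|Z^n,U),$$
and lists the messages of all plausible pairs. The true pair is plausible if $\Delta_0\le t$ and $\xi^*\le n$. Given $(\Omega,G^n,Z^n)$, any other pair is plausible with probability at most $n2^t\mathbb P_\mu(j,g^n|Z^n,U)$. The expected number of other plausible pairs is therefore at most $n2^t$. Their number exceeds $n^22^t$ with probability at most $1/n$.

(b) Use variables $\xi(g^n)$ that do not depend on $j$, so that Jim does not need the message. For plausibility, require in addition that $\mathbb P_\mu(j|g^n,Z^n,U)\ge2^{-t}$. The true pair meets this requirement if $\Delta_1\le t$. Plausible pairs with $g^n\ne G^n$ are counted as before, and there are at most $2^t$ with $g^n=G^n$.

In both cases, truncate oversized lists and replace an inadmissible $S^n$ by $(s_0,\dots,s_0)$. This costs $o(1)$. Finally, fix a realization of $\xi$ and of Jim's private randomness that does at least as well as the average. ∎

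### D. Conclusion for Theorem 1

Take $\mu=0$ and $t=n([v(0)]^++2\delta)$. By Lemmas 4 and 5(a), some $f\in\mathcal F'$ and some list decoder of size $(n^2+1)2^t$ succeed with probability tending to one.

Reliability implies $\log|\mathcal J_n|=O(n)$, so (5) gives $H(J|Z^n,U)\le t+o(n)$. Since $\delta$ is arbitrary, $C_E\le[v(0)]^+$. Together with Appendix C, this proves (1), (a) and (b). ∎

### E. Conclusion for Theorem 2

Here Jim needs $\Delta_0$ and $\Delta_1$ to be small simultaneously, while Lemma 4 controls only a weighted average. We resolve this by moving continuously from $\mu=0$ to $\mu=1$.

Suppose a reliable sequence has leakage $o(n)$ for all $f\in\mathcal F$ and satisfies $\log|\mathcal J_n|\ge n(\overline C+5\delta)$. Put $t=n(\overline C+4\delta)$. By (5), a list decoder of size $(n^2+1)2^t$ with success probability $\pi$ forces
$$I(J;Z^n|U)\ge\pi\big(n\delta-\log(n^2+1)\big)-1 .$$
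Lemma 5(b) therefore gives $\mathbb P_\mu\{\Delta_0\le t,\ \Delta_1\le t\}\to0$ for every $\mu$.

Combine this with Lemma 4. With $\mathbb P_\mu$-probability tending to one,
$$\Delta_1>n(\overline C+4\delta)\qquad\text{or}\qquad\Delta_1\le n(\overline C+2\delta).\tag{11}$$
Indeed, if $\Delta_1\le t$, then $\Delta_0>t$, and the bound on the weighted average forces the second alternative. At $\mu=0$ the first alternative has probability tending to one. At $\mu=1$ the second does.

We show that the alternative cannot change between nearby parameters. Choose $\epsilon\in(0,1/4)$ with
$$h(2\epsilon)+2\epsilon\log(|\mathcal G||\mathcal Z|)\le\delta/3 .$$
By uniform continuity, whenever $|\mu-\mu'|$ is below a fixed step size, the rows of $\tau_\mu$ and $\tau_{\mu'}$ are within $\epsilon$. Couple the two systems with the same $\Omega$, using independent maximal couplings in each coordinate. With probability tending to one, the two copies of $(G^n,Z^n)$ differ in at most $2\epsilon n$ positions.

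Let $B$ be either $(J,U,G^n,Z^n)$ or $(U,G^n,Z^n)$, and let $B'$ be its coupled copy. Call two values *neighbours* if they agree except in at most $2\epsilon n$ pairs $(g_i,z_i)$. Each value has at most $N=2^{n\delta/3}$ neighbours. Neighbouring pairs $(w,w')$ with $\mathbb P_{\mu'}(w')<\mathbb P_\mu(w)/(nN)$ have total probability at most
$$\sum_wN\,\frac{\mathbb P_\mu(w)}{nN}=\frac1n .$$
The same holds with the roles exchanged. Applying this to both choices of $B$ shows that the two copies of $\Delta_1$ differ by at most $2\log(nN)\le n\delta$, with probability tending to one.

The gap in (11) is $2n\delta$. So if the first alternative has probability tending to one at $\mu$, the same is true at $\mu'$. Finitely many steps lead from $0$ to $1$, a contradiction. Hence $C_S\le\overline C$. ∎

## Appendix E. Proof of the Corollaries

*Corollary 1.* Take $Q$ constant and $\Psi=X$. Then $L_0=I(X;Z)+I(G;Z|X)\le I(X,S;Z)$, so $C_E$ is at least the stated expression.

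Conversely, for any prefix and any $\theta\in\Theta(P_X)$, let $S\sim\theta(\cdot|X)$ and $G=(X,S)$. Then $R_1=0$, and (7) gives
$$R_0=H(X|Z,Q)-I(S;Z|X)\le H(X)-I(X,S;Z).$$
So $\overline C$ is at most the stated expression. Now apply (2). ∎

*Corollary 2.* Definitions 5 and 6 hold. For any $\tau$, put $G'=(G,S)$. Then $L_1=I(\Psi;G',Z'|\Phi)$ and
$$\begin{aligned}L_0&=H(Z',S|Q)-H(G',Z'|\Psi)+H(G|X)\\ &\le H(Z'|Q)+\ell-H(G',Z'|\Psi)+H(G'|X)\\ &=I(\Psi;Z'|Q)+\ell-I(G';X|\Psi,Z').\end{aligned}$$
Conversely, given any $P_{G'|X}$, let $S$ be independent of $(X,G')$, feasible, and of entropy $\ell$, and put $G=(G',S)$. Then $L_1$ has the same form and the bound on $L_0$ is attained. Theorem 2 gives (3). The bound on $L_0$ is largest for constant $G'$, so Theorem 1 gives $C_E=[C_0-\ell]^+$. ∎
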